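# BOUNDEDNESS OF THE SCALED PROJECTIONS IN INTERIOR POINT CONTINUOUS TRAJECTORIES FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Interior point continuous trajectories for semidefinite programming (SDP) are built from projections weighted by $X\otimes_s X^\gamma$. These projections are uniformly bounded for diagonal $X$, and Qian, Liao and Sun showed by an example that they are not bounded in general. We ask when the bound holds, for $0<\gamma\le1$. It holds on the whole positive definite cone if and only if the span of the constraint matrices, or its orthogonal complement, is zero or is spanned by a positive definite matrix. We extend this classification to block diagonal problems. The bound holds on a given set of matrices, for every choice of constraints, if and only if the set lies in a polyhedral subcone of the semidefinite cone. Finally, for a strictly feasible and solvable linear SDP, the affine scaling trajectory is such a set if and only if a strictly complementary solution exists. Along the trajectory with $\gamma=\frac12$, the projections can be unbounded even under strict complementarity.

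**Key words:** *continuous trajectory, semidefinite programming, scaled projection, weighted least squares, strict complementarity*

**Mathematics Subject Classification:** *90C22, 90C51, 90C31, 65F35*

## 1 Introduction

This paper concerns the weighted projections that define interior point continuous trajectories for SDP. We begin with the notation. The sets of real symmetric, positive semidefinite and positive definite matrices of order $n$ are $\mathcal S^n$, $\mathcal S^n_+$ and $\mathcal S^n_{++}$, and $A\bullet B=\operatorname{tr}(AB)$. The problem is

$$\min\ f(X)\quad\text{s.t.}\quad \mathcal AX=b,\quad X\succeq0, \tag{P}$$

where $f$ is smooth and convex and $\mathcal AX=(A_1\bullet X,\dots,A_m\bullet X)^T$. We put

$$\mathcal L=\operatorname{span}\{A_1,\dots,A_m\},\qquad \mathcal K=\ker\mathcal A=\mathcal L^\perp .$$

For $X\succ0$, let $H_\gamma(X)=X\otimes_sX^\gamma$ be the operator $U\mapsto\frac12(XUX^\gamma+X^\gamma UX)$ on $\mathcal S^n$, and let

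$$\mathcal B_\gamma(X)=\big(\mathcal AH_\gamma(X)\mathcal A^T\big)^{-1}\mathcal AH_\gamma(X). \tag{1.1}$$

Qian, Liao and Sun [8] studied the ordinary differential equation (ODE) system

$$\dot X=-H_\gamma(X)\big(I-\mathcal A^T\mathcal B_\gamma(X)\big)\nabla f(X),\qquad X(t_0)=X^0, \tag{1.2}$$

for $\gamma=1$ (affine scaling) and $\gamma=\frac12$. They also studied two related systems, which reduce to (1.2) for linear $f$. The operator $\mathcal B_\gamma$ maps the gradient to the dual estimate. On the central path of a linear SDP, $\mathcal B_1^T$ is the derivative of $X$ with respect to $b$.

In linear programming the weight is diagonal, and the analogue of (1.1) is bounded by a constant depending only on the constraint matrix. This theorem is due to Dikin [1], Stewart [9] and Todd [13]. It is used in the convergence analysis of affine scaling [12], and the constant governs the running time of the method of Vavasis and Ye [14]. Forsgren [2] extended the theorem to diagonally dominant weights, by writing them as $UDU^T$ with $D$ diagonal; see also [3]. A companion result of Mangasarian and Shiau [6] says that the optimal set of a linear program is Lipschitz in $b$, uniformly in the objective.

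Much less is known for SDP. The authors of [8] point out that a bound for (1.1) on bounded subsets of $\mathcal S^n_{++}$ would give a direct proof that their trajectories exist for all time. They then disprove such a bound, using $n=2$ and one constraint matrix of rank one. Sturm and Zhang [11] proved, under primal and dual strict feasibility and strict complementarity, that the derivative of the central path with respect to $b$ stays bounded along the path. They also showed that the limit of the path can be discontinuous in $b$. Hoffman's error bound [4] gives way to Hölder bounds [7, 10], and Walkup and Wets [15] showed that Lipschitz behavior of all affine sections characterizes polyhedra. These results do not say which constraints, or which sets of matrices, admit a bound for (1.1).

We answer both questions, which to our knowledge have not been considered before. Call a subspace of $\mathcal S^n$ *thin* if it is zero or is spanned by a positive definite matrix. For $0<\gamma\le1$ we prove the following.

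- $\mathcal B_\gamma$ is bounded on $\mathcal S^n_{++}$ if and only if $\mathcal L$ or $\mathcal K$ is thin. In particular, the bound fails for *every* $\mathcal A$ of rank $m$ with $2\le m\le\frac12n(n+1)-2$. The same condition characterizes the Mangasarian–Shiau property. For block diagonal problems, the bound holds only when the problem reduces to a linear program for every linear objective.
- $\mathcal B_\gamma$ is bounded on a set $\mathcal X\subseteq\mathcal S^n_{++}$ for every $\mathcal A$ if and only if $\mathcal X$ lies in a polyhedral cone contained in $\mathcal S^n_+$. It suffices to test single constraints of rank one, so the example in [8] exhibits the only obstruction. The proof gives a converse of Forsgren's theorem for arbitrary weighted least squares problems.
- For a strictly feasible and solvable linear SDP, the solution of (1.2) with $\gamma=1$ lies in such a cone if and only if strict complementarity holds.

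Below, $\|\cdot\|$ is the Euclidean or Frobenius norm, or the induced operator norm, and $I_V$ is the orthogonal projector onto a subspace $V$. For $V\subseteq\mathbb R^n$, $\mathcal S(V)$ is the space of symmetric matrices with range in $V$. The Grassmannian of $k$-dimensional subspaces of $\mathbb R^n$, which is connected, is $\mathrm{Gr}_k$. The matrix units are $E_{ij}$, and $c$ denotes a positive constant that may change from line to line.

Section 2 collects basic properties of the projections. Section 3 classifies the constraints, Section 4 classifies the sets of matrices, and Section 5 treats the trajectories. Section 6 contains some final remarks.

## 2 Properties of the Scaled Projections

Two assumptions are in force in all sections.

**Assumption 1.** *The matrices $A_1,\dots,A_m$ are linearly independent.*

**Assumption 2.** *The exponent satisfies $0<\gamma\le1$.*

Let $H$ be a positive definite operator on a Euclidean space, with norm $\|u\|_H=\langle u,Hu\rangle^{1/2}$. For a subspace $\mathcal M$, let $\Pi_{\mathcal M}(H)y$ be the minimizer of $\|u-y\|_H$ over $u\in\mathcal M$. Then

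$$\Pi_{\mathcal L}(H_\gamma(X))=\mathcal A^T\mathcal B_\gamma(X),$$

so this projection is bounded exactly when $\mathcal B_\gamma$ is. It does not change when $X$ is multiplied by a positive scalar. Hence boundedness on bounded subsets of $\mathcal S^n_{++}$ is the same as boundedness on $\mathcal S^n_{++}$. For the line spanned by $a\ne0$, the norm of the projection is

$$\rho(H,a)=\frac{\|a\|\,\|Ha\|}{\langle a,Ha\rangle}\ge1. \tag{2.1}$$

In an orthonormal eigenbasis of $X$, the operator $H_\gamma(X)$ multiplies the $(i,j)$ entry by $h_{ij}=\frac12(\lambda_i\lambda_j^\gamma+\lambda_i^\gamma\lambda_j)$, and

$$\tfrac12\lambda_i\lambda_j^\gamma\le h_{ij}\le\lambda_i\lambda_j^\gamma\qquad\text{if }\lambda_i\ge\lambda_j. \tag{2.2}$$

**Lemma 2.1** ([1, 9, 13]). *If $F$ has full row rank, then $(FDF^T)^{-1}FD$ is bounded over all positive definite diagonal $D$.*

The next lemma is Forsgren's argument [2], in the form that we need.

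**Lemma 2.2.** *If $\mathcal H\subseteq\mathcal S^N_{++}$ lies in a polyhedral cone contained in $\mathcal S^N_+$, then $\Pi_{\mathcal M}$ is bounded on $\mathcal H$ for every subspace $\mathcal M\subseteq\mathbb R^N$.*

*Proof.* Split the generators of the cone into rank one matrices. This gives a fixed matrix $U$ of rank $N$ such that every $H\in\mathcal H$ equals $UDU^T$ for some diagonal $D\succeq0$. If the rows of $F$ form a basis of $\mathcal M$, then

$$(FHF^T)^{-1}FH=\big[\big((FU)D(FU)^T\big)^{-1}(FU)D\big]U^T.$$

Apply Lemma 2.1 to $FU$ and $D+\epsilon I$, and let $\epsilon\to0$. □

**Lemma 2.3.** *Let $D\succ0$. If $H=H_\gamma(X)$ or $H=H_\gamma(X)^{-1}$ with $X\succ0$, then*

$$\frac{\|HD\|}{D\bullet HD}\le\frac{\|D\|}{\lambda_{\min}(D)^2}.$$

*Proof.* Both the largest and the smallest $h_{ij}$ occur with $i=j$. In an eigenbasis of $X$ we therefore have $D\bullet HD\ge\|H\|D_{ii}^2\ge\|H\|\lambda_{\min}(D)^2$ for some $i$. □

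Our last lemma uses the layered limits of weighted least squares, as in [14].

**Lemma 2.4.** *Let $\mathcal M$ be a subspace of an orthogonal sum $\mathcal E_0\oplus\mathcal F\oplus\mathcal G$, let $\pi$ be the projection onto $\mathcal E_0$, and put $\mathcal M_0=\pi(\mathcal M\cap(\mathcal E_0\oplus\mathcal F))$. Let $H_\epsilon=H_0\oplus F_\epsilon\oplus G_\epsilon$ be positive definite, with $F_\epsilon\to0$ and $G_\epsilon^{-1}\to0$ as $\epsilon\to0$. If $\|\Pi_{\mathcal M}(H_\epsilon)\|\le\chi$ for all $\epsilon$, then $\|\Pi_{\mathcal M_0}(H_0)\|\le\chi$.*

*Proof.* Fix $y\in\mathcal E_0$, and let $u$ be a cluster point of $u_\epsilon=\Pi_{\mathcal M}(H_\epsilon)y$. Then $u\in\mathcal M$ and $\|u\|\le\chi\|y\|$. For every $u'\in\mathcal M\cap(\mathcal E_0\oplus\mathcal F)$,

$$\|u_\epsilon-y\|_{H_\epsilon}\le\|u'-y\|_{H_\epsilon}\to\|\pi u'-y\|_{H_0}.$$

Thus the $\mathcal G$ component of $u$ vanishes, and $\|\pi u-y\|_{H_0}\le\|\pi u'-y\|_{H_0}$. Hence $\pi u=\Pi_{\mathcal M_0}(H_0)y$. □

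## 3 Boundedness on the Whole Cone

Theorem 3.2 shows that thinness is necessary for the bound and gives a rate of growth. Theorem 3.3 proves the full classification, for any number of blocks. Theorem 3.4 relates it to the stability of optimal solutions.

Call a subspace $\mathcal M\subseteq\mathcal S^n$ *uniform* if $\dim(\mathcal M\cap\mathcal S(V))$ depends only on $\dim V$. The following lemma applies in particular to every uniform subspace that contains a nonzero positive semidefinite matrix.

**Lemma 3.1.** *Let the subspace $\mathcal M\subseteq\mathcal S^n$ contain a nonzero positive semidefinite matrix, and let $k$ be the least rank of such a matrix. Let $\Gamma\subseteq\mathrm{Gr}_k$ be the set of ranges of the positive semidefinite matrices of rank $k$ in $\mathcal M$. If $V\mapsto\dim(\mathcal M\cap\mathcal S(V))$ is constant near each point of $\Gamma$, then $\mathcal M$ is thin or $\mathcal M=\mathcal S^n$.*

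*Proof.* Let $V\in\Gamma$ be the range of $A_V\in\mathcal M$, where $A_V\succeq0$ and $\|A_V\|=1$. Given $A\in\mathcal M\cap\mathcal S(V)$, let $\lambda$ be the least eigenvalue of $A$ relative to $A_V$ on $V$. Then $A-\lambda A_V$ is positive semidefinite of rank less than $k$, so it is zero. Therefore

$$\mathcal M\cap\mathcal S(V)=\mathbb RA_V\qquad(V\in\Gamma). \tag{3.1}$$

This settles the case $k=n$, so assume $k<n$.

The set $\Gamma$ is closed. Indeed, if $V_j\in\Gamma$ and $V_j\to V$, then a cluster point of $A_{V_j}$ is a nonzero positive semidefinite element of $\mathcal M\cap\mathcal S(V)$. Its rank is at least $k$, so its range is $V$.

The set $\Gamma$ is also open. If $V_j\to V\in\Gamma$, the hypothesis provides matrices $T_j\in\mathcal M\cap\mathcal S(V_j)$ of norm one for large $j$. By (3.1), we can choose their signs so that $T_j\to A_V$. Then $T_j$ eventually has $k$ positive eigenvalues, and so $V_j\in\Gamma$.

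Hence $\Gamma=\mathrm{Gr}_k$. By (3.1), every nonzero matrix in $\mathcal M$ of rank at most $k$ is semidefinite and has rank exactly $k$.

Now take two distinct hyperplanes $V,V'$ of a subspace $\hat V$ of dimension $k+1$. The matrix $D=A_V+A_{V'}$ is positive definite on $\hat V$. Let $\lambda$ be any eigenvalue of $A_V$ relative to $D$ on $\hat V$. The matrix $A_V-\lambda D\in\mathcal M$ is nonzero and has rank at most $k$, so it is semidefinite of rank $k$. This means that $\lambda$ is simple and is either the smallest or the largest eigenvalue. There are $k+1$ eigenvalues, so $k=1$. Thus $\mathcal M$ contains all matrices of rank one, and $\mathcal M=\mathcal S^n$. □

**Theorem 3.2.** *Suppose that neither $\mathcal L$ nor $\mathcal K$ is thin. Then for every sufficiently small $\epsilon>0$ there is a matrix $X$, whose distinct eigenvalues are $1$ and $\epsilon$, such that*

$$\|\Pi_{\mathcal L}(H_\gamma(X))\|\ge\tfrac16\,\epsilon^{-\gamma/2}.$$

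*Proof.* By separation, one of $\mathcal L$ and $\mathcal K$ contains a nonzero positive semidefinite matrix. If both were uniform, Lemma 3.1 would show that this one is thin or that the other is zero. So at least one of them is not uniform. For $V\subseteq\mathbb R^n$, define

$$\mathcal F=\mathcal S(V)\ \text{ if $\mathcal K$ is not uniform},\qquad \mathcal F=\mathcal S(V^\perp)^\perp\ \text{ otherwise}.$$

The rank of the restriction $I_{\mathcal F}|_{\mathcal L}$ is, respectively,

$$\dim\mathcal S(V)-\dim(\mathcal K\cap\mathcal S(V))\qquad\text{or}\qquad\dim\mathcal L-\dim(\mathcal L\cap\mathcal S(V^\perp)).$$

It is therefore nonconstant on some $\mathrm{Gr}_k$ with $0<k<n$. One of the ordered singular values of $I_{\mathcal F}|_{\mathcal L}$ then vanishes at some $V$ and is positive at another. By continuity and connectedness, it takes every small positive value.

Choose $V$ at which this singular value equals $\sigma=(8\epsilon^\gamma)^{1/2}$. There is $A\in\mathcal L$ with $\|A\|=1$ and $I_{\mathcal L}I_{\mathcal F}A=\sigma^2A$. Put

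$$X=I_V+\epsilon I_{V^\perp},\qquad H=H_\gamma(X),\qquad Y=I_{\mathcal F}A,\qquad A'=\Pi_{\mathcal L}(H)Y.$$

Note that $\|Y\|=\sigma$. The operator $H$ has the eigenvalue $1$ on $\mathcal S(V)$, the eigenvalue $\frac12(\epsilon^\gamma+\epsilon)$ on the off-diagonal block, and the eigenvalue $\epsilon^{1+\gamma}$ on $\mathcal S(V^\perp)$. So $\mathcal F$ is invariant under $H$. If $h$ is the least eigenvalue on $\mathcal F$, then all eigenvalues on $\mathcal F^\perp$ are at most $2\epsilon^\gamma h$. Since $A-Y\in\mathcal F^\perp$ has norm at most one,

$$h\|I_{\mathcal F}A'-Y\|^2\le\|A'-Y\|_H^2\le\|A-Y\|_H^2\le2\epsilon^\gamma h.$$

Hence $\|I_{\mathcal F}A'-Y\|\le\sigma/2$, and

$$\sigma^2\,A'\bullet A=(I_{\mathcal F}A')\bullet Y\ge\sigma^2/2.$$

It follows that $\|A'\|\ge\frac12$ and $\|\Pi_{\mathcal L}(H)\|\ge1/(2\sigma)\ge\frac16\epsilon^{-\gamma/2}$. □

**Example 1.** The exponent $\gamma/2$ cannot be increased. Let $n=2$, let $\mathcal L$ be spanned by $A=\operatorname{diag}(1,-1)$, and let $X$ have eigenvalues $1$ and $\epsilon\le1$. In an eigenbasis of $X$, the matrix $A$ has diagonal entries $\pm\cos\theta$ and off-diagonal entry $\sin\theta$. With $H=H_\gamma(X)$, (2.2) gives

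$$A\bullet HA\ge\cos^2\theta+\epsilon^\gamma\sin^2\theta\ge\epsilon^\gamma,\qquad\|HA\|^2\le2A\bullet HA.$$

Thus $\rho(H,A)\le2\epsilon^{-\gamma/2}$.

We now allow block diagonal problems. Let $\mathcal L$ be a subspace of $\mathcal E=\mathcal S^{n_1}\oplus\dots\oplus\mathcal S^{n_p}$, and let $\mathcal K$ be its orthogonal complement in $\mathcal E$. Let $\pi_i$ be the projection onto the $i$th block, and let $H_\gamma(X)$ act block by block.

**Theorem 3.3.** *The projection $\Pi_{\mathcal L}(H_\gamma(X))$ is bounded over all positive definite $X\in\mathcal E$ if and only if, for each $i$, at least one of $\pi_i\mathcal L$ and $\pi_i\mathcal K$ is thin. In particular, for one block, $\mathcal B_\gamma$ is bounded on $\mathcal S^n_{++}$ if and only if $\mathcal L$ or $\mathcal K$ is thin.*

*Proof.* *Sufficiency.* Write $H_i=H_\gamma(X_i)$. Given $Y\in\mathcal E$, we minimize $\sum_i\|U_i-Y_i\|_{H_i}^2$ over $U\in\mathcal L$. We assign each block to one of two types.

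If $\pi_i\mathcal L\subseteq\mathbb RD_i$ with $D_i\succ0$, write $U_i=s_iD_i$. Up to a constant, the $i$th term is $d_i(s_i-y_i)^2$, where

$$d_i=D_i\bullet H_iD_i,\qquad y_i=Y_i\bullet H_iD_i/d_i.$$

Otherwise $\pi_i\mathcal K\subseteq\mathbb RD_i$ with $D_i\succ0$. Then $\mathcal L$ contains every matrix of the $i$th block that is orthogonal to $D_i$, so $U_i$ is free once $s_i=D_i\bullet U_i$ is fixed. Put

$$d_i=(D_i\bullet H_i^{-1}D_i)^{-1},\qquad y_i=D_i\bullet Y_i.$$

The best choice is $U_i=Y_i+(s_i-y_i)d_iH_i^{-1}D_i$, and the $i$th term is again $d_i(s_i-y_i)^2$.

The vector $s$ ranges over a subspace of $\mathbb R^p$ that does not depend on $X$. By Lemma 2.1, the optimal $s$ satisfies $\|s\|\le c\|y\|$. By Lemma 2.3, $\|y\|\le c\|Y\|$ and $\|U\|\le c(\|Y\|+\|s\|)$. All constants are independent of $X$, which proves the bound.

*Necessity.* Every subspace of $\mathcal S^1$ is thin, so fix a block with $n_i\ge2$. To each diagonal position $\nu$ outside this block, assign a real number $a_\nu$, increasing within each block. Choose these numbers so that the sums

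$$a_\mu+\gamma a_\nu\qquad(\mu\le\nu\text{ in the same block})$$

are all different. This is possible because they are distinct linear forms in $a$.

Keep $X_i$ arbitrary, and make the other blocks diagonal with entries $\epsilon^{a_\nu-s}$. By (2.2), the weight of the entry $(\mu,\nu)$ has order $\epsilon^{a_\mu+\gamma a_\nu-(1+\gamma)s}$. For each $q$, we can choose $s$ so that the $q$ entries with the largest exponents have weights tending to zero as $\epsilon\to0$, and the remaining weights outside block $i$ tend to infinity. Let $\mathcal F_q$ be the coordinate subspace of these $q$ entries, and put

$$\mathcal M_q=\pi_i\big(\mathcal L\cap(\mathcal S^{n_i}\oplus\mathcal F_q)\big).$$

These subspaces increase from $\mathcal M_0=\mathcal L\cap\mathcal S^{n_i}$ to $\pi_i\mathcal L$, and each step adds at most one dimension. By Lemma 2.4, $\Pi_{\mathcal M_q}(H_\gamma(X_i))$ is bounded over all $X_i\succ0$. By Theorem 3.2, either $\mathcal M_q$ or its orthogonal complement in $\mathcal S^{n_i}$ is thin.

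It cannot happen that $\mathcal M_q$ and $\mathcal M_{q+1}^\perp$ are both thin. These two subspaces are orthogonal, and their dimensions add up to at least $\dim\mathcal S^{n_i}-1\ge2$. They would therefore be spanned by two orthogonal positive definite matrices, which is impossible. So either $\mathcal M_0^\perp=\pi_i\mathcal K$ is thin, or all $\mathcal M_q$ are thin, including $\pi_i\mathcal L$. □

When all $n_i=1$, the condition is vacuous and Theorem 3.3 is Lemma 2.1. In general, a block of the first type enters the constraints only through the scalar $D_i\bullet X_i\ge0$. A block of the second type can move only in the direction $D_i$, so $X_i\succeq0$ amounts to one linear inequality. Thus, whenever the bound holds, the problem with a linear objective reduces to a linear program.

We return to one block. Let $\operatorname{Opt}(C,b)$ be the optimal set of (P) for $f(X)=C\bullet X$.

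**Theorem 3.4.** *One of $\mathcal L$ and $\mathcal K$ is thin if and only if there is a constant $\chi$ with the following property: for all $C,b,b'$ such that $\operatorname{Opt}(C,b)$ and $\operatorname{Opt}(C,b')$ are nonempty, their Hausdorff distance is at most $\chi\|b-b'\|$.*

*Proof.* *Thinness implies the property.* This is clear if $\mathcal L$ or $\mathcal K$ is zero. Suppose that the only constraint is $D\bullet X=b$ with $D\succ0$. Then $\operatorname{Opt}(C,b)=b\operatorname{Opt}(C,1)$ for $b\ge0$, and $\operatorname{Opt}(C,1)$ lies in a compact set independent of $C$.

Suppose instead that $\mathcal K=\mathbb RD$ with $D\succ0$, and put $\hat X=\mathcal A^T(\mathcal A\mathcal A^T)^{-1}b$. The feasible set is the ray in the direction $D$ starting from

$$\hat X-\lambda_{\min}(D^{-1/2}\hat XD^{-1/2})D,$$

and this point is Lipschitz in $b$. The optimal set is this point, the whole ray, or empty, according to the sign of $C\bullet D$.

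*The property implies thinness.* Take $C=I_{V^\perp}$ and positive semidefinite $X,X'\in\mathcal S(V)$. Both are optimal for their own right-hand sides, and $\operatorname{Opt}(C,\mathcal AX')\subseteq X'+(\mathcal K\cap\mathcal S(V))$. Every $U\in\mathcal S(V)$ is such a difference $X-X'$, so

$$\operatorname{dist}(U,\mathcal K\cap\mathcal S(V))\le\chi\|\mathcal AU\|\qquad(U\in\mathcal S(V)).$$

The nonzero singular values of $\mathcal A|_{\mathcal S(V)}$ are therefore at least $1/\chi$. By continuity and connectedness, $\mathcal K$ is uniform. If $\mathcal K$ contains a nonzero positive semidefinite matrix, Lemma 3.1 finishes the proof.

Otherwise $\mathcal L$ contains one. Let $V$ be the range of any such matrix $A\in\mathcal L$. We claim that

$$\mathcal K\cap\mathcal S(V)^\perp=\mathcal K\cap\mathcal S(V^\perp). \tag{3.2}$$

The right side is contained in the left. Let $T$ belong to the left side, and take $M>2\|T\|^2$. A Schur complement shows that $X_s=I_{V^\perp}+sT+Ms^2I$ is positive semidefinite for small $s$. Also $\mathcal AX_s=b+O(s^2)$, where $b=\mathcal AI_{V^\perp}$. Every feasible $X$ for $b$ satisfies $A\bullet X=0$, and so lies in $\mathcal S(V^\perp)$. The property with $C=0$ gives $\operatorname{dist}(X_s,\mathcal S(V^\perp))=O(s^2)$. Hence $T\in\mathcal S(V^\perp)$, which proves (3.2).

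For $V'$ of the same dimension as $V$, uniformity of $\mathcal K$ and (3.2) give

$$\dim(\mathcal K\cap\mathcal S(V')^\perp)\ge\dim(\mathcal K\cap\mathcal S(V'^\perp))=\dim(\mathcal K\cap\mathcal S(V)^\perp).$$

By upper semicontinuity, equality holds for $V'$ near $V$. Since $(\mathcal L\cap\mathcal S(V'))^\perp=\mathcal K+\mathcal S(V')^\perp$, the dimension of $\mathcal L\cap\mathcal S(V')$ is also constant near $V$. By Lemma 3.1, $\mathcal L$ is thin or $\mathcal K=\{0\}$. □

## 4 Boundedness for All Constraints

We now fix a set of weights and let the subspace vary. Theorem 4.1 is the converse of Lemma 2.2, and Theorem 4.2 applies it to $H_\gamma$. No regularity of the set is assumed, and the bounds may depend on the subspace.

**Theorem 4.1.** *For any set $\mathcal H\subseteq\mathcal S^N_{++}$, the following are equivalent.*

(i) *$\Pi_{\mathcal M}$ is bounded on $\mathcal H$ for every subspace $\mathcal M\subseteq\mathbb R^N$.*

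(ii) *$\sup_{H\in\mathcal H}\rho(H,a)<\infty$ for every nonzero $a\in\mathbb R^N$.*

(iii) *There are finitely many nonsingular matrices $G_1,\dots,G_p$ such that, for each $H\in\mathcal H$, some $G_j^THG_j$ is diagonally dominant.*

(iv) *$\mathcal H$ lies in a polyhedral cone contained in $\mathcal S^N_+$.*

*Proof.* For nonsingular $G$, let $\mathcal C_G$ consist of the symmetric $H$ for which $G^THG$ is diagonally dominant with nonnegative diagonal. This is a polyhedral cone in $\mathcal S^N_+$, and so is any finite sum of such cones. Hence (iii) implies (iv). Lemma 2.2 shows that (iv) implies (i), and (ii) is a special case of (i).

Suppose that (ii) holds and (iii) fails. The sets $\mathcal H\setminus\mathcal C_G$ then have the finite intersection property, so they all belong to one ultrafilter on $\mathcal H$. All limits below are taken along this ultrafilter, and "eventually" means on one of its members. Every function on $\mathcal H$ with values in a compact Hausdorff space has a limit.

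Choose an eigenvalue decomposition $H=Q\Lambda Q^T$ for each $H$. After one fixed orthogonal change of coordinates, we may assume that $Q\to I$. Put

$$R=\Lambda Q^T\Lambda^{-1},\qquad\text{so that}\qquad R_{ij}=Q_{ji}\lambda_i/\lambda_j .$$

By (ii), there is $\alpha$ such that $\|He_j\|\le\alpha H_{jj}$ for all $H\in\mathcal H$ and all coordinate vectors $e_j$. Now $\|He_j\|=\lambda_j\|Re_j\|$, while

$$H_{jj}=\lambda_j\Big(Q_{jj}^2+\sum_{i\ne j}Q_{ji}R_{ij}\Big)\le\lambda_j\big(1+o(1)\|Re_j\|\big).$$

Thus $\|Re_j\|\le2\alpha$ eventually, and $R$ has a finite limit $R_\infty$.

Write $i\rhd j$ if $\lambda_i/\lambda_j\to\infty$. This is a strict partial order, so the matrices supported on the pairs $(i,j)$ with $i\rhd j$ form a nilpotent algebra $\mathcal N$. For every other pair, $\lambda_i/\lambda_j$ has a finite limit, and so $R_{ij}\to\delta_{ij}$. Hence $R_\infty\in I+\mathcal N$, and we can define $G$ by

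$$G^T=R_\infty^{-1}\in I+\mathcal N.$$

An off-diagonal entry $G_{ji}$ can be nonzero only if $\lambda_j/\lambda_i\to0$. Therefore $\Lambda G\Lambda^{-1}\to I$, and

$$G^THG\,\Lambda^{-1}=G^TQR\,(\Lambda G\Lambda^{-1})\to G^TR_\infty=I.$$

Eventually, then, each column of $G^THG$ is dominated by its diagonal entry, which means that $H\in\mathcal C_G$. This contradicts the choice of the ultrafilter. □

**Theorem 4.2.** *For any set $\mathcal X\subseteq\mathcal S^n_{++}$, the following are equivalent.*

(i) *$\mathcal B_\gamma$ is bounded on $\mathcal X$ for every $\mathcal A$.*

(ii) *$\mathcal B_\gamma$ is bounded on $\mathcal X$ whenever $m=1$ and $A_1$ has rank one.*

(iii) *$\mathcal X$ lies in a polyhedral cone contained in $\mathcal S^n_+$.*

*In particular, (i) does not depend on $\gamma\in(0,1]$.*

*Proof.* Clearly (i) implies (ii). Write $Y=X^\gamma$ and $H=H_\gamma(X)$, and let $A=aa^T$ with $\|a\|=1$. Then

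$$A\bullet HA=(a^TXa)(a^TYa),\qquad\|HA\|^2\ge\tfrac12\|Xa\|^2\|Ya\|^2.$$

By (2.1),

$$\sqrt2\,\rho(H,A)\ge\rho(X,a)\rho(Y,a)\ge\rho(X,a).$$

So (ii) implies (iii) by Theorem 4.1.

Assume (iii). For a unit vector $a$, the function $g(s)=\ln(a^TX^sa)$ is convex and $g(0)=0$. Hence

$$g(2\gamma)\le\gamma g(2),\qquad(2-\gamma)g(1)\le g(\gamma)+(1-\gamma)g(2).$$

Since $2\ln\rho(X^s,a)=g(2s)-2g(s)$, these inequalities give $\rho(Y,a)\le\rho(X,a)^{2-\gamma}$. By Theorem 4.1, the matrices $Y$ also lie in a polyhedral subcone of $\mathcal S^n_+$. We can therefore write

$$X=\sum_k\alpha_ku_ku_k^T,\qquad Y=\sum_l\beta_lv_lv_l^T,$$

with finitely many fixed vectors and nonnegative coefficients. For $T_{kl}=\frac12(u_kv_l^T+v_lu_k^T)$,

$$HU=\sum_{k,l}\alpha_k\beta_l\,(T_{kl}\bullet U)\,T_{kl}.$$

Thus the operators $H$ lie in a polyhedral cone of positive semidefinite operators, and Lemma 2.2 gives (i). □

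## 5 Boundedness along the Continuous Trajectories

In this section we make one more assumption.

**Assumption 3.** *The objective is $f(X)=C\bullet X$, problem (P) has an optimal solution, $X^0\succ0$ is feasible, and $t_0>0$.*

An *optimal pair* consists of a feasible $X^*$ and a matrix $Z^*\succeq0$ in $C+\mathcal L$ with $X^*\bullet Z^*=0$. *Strict complementarity* means that $X^*+Z^*\succ0$ for some optimal pair. We use the following results.

**Lemma 5.1** (Theorems 2.7, 2.11–2.13, 4.4 and 4.5, [8]). *For $\gamma\in\{\frac12,1\}$, the solution $X(t)$ of (1.2) exists on $[t_0,\infty)$ and is bounded and positive definite. For $\gamma=1$, there are a constant $P\in\mathcal S^n$ and a bounded curve $Z(t)\in C+\mathcal L$ such that*

$$tZ(t)=X(t)^{-1}+P. \tag{5.1}$$

**Theorem 5.2.** *Let $X(t)$ solve (1.2) with $\gamma=1$. The set $\{X(t):t\ge t_0\}$ satisfies the equivalent conditions of Theorem 4.2 if and only if strict complementarity holds.*

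*Proof.* Write $S=X^{-1}$. By (5.1), every cluster point of $(X,Z)$ as $t\to\infty$ is an optimal pair. For any optimal pair we have $(X-X^*)\bullet(Z-Z^*)=0$, and so

$$t\,Z^*\bullet X+S\bullet X^*=n+P\bullet(X-X^*)=O(1). \tag{5.2}$$

Both terms on the left are nonnegative, and $Z^*\bullet X=C\bullet(X-X^*)$.

*Necessity.* Suppose that the trajectory lies in a polyhedral cone $\mathcal C\subseteq\mathcal S^n_+$. The polyhedron

$$\{U\in\mathcal C:\mathcal AU=b,\ C\bullet U\le C\bullet X^*\}$$

consists of optimal solutions, and it contains the cluster points of $X(t)$. By Hoffman's bound [4] and (5.2), its distance from $X(t)$ is $O(1/t)$. Let $r$ be the maximal rank of an optimal solution. Then $X(t)$ has at least $n-r$ eigenvalues of size $O(1/t)$. By (5.1), every cluster point of $Z(t)$ has rank at least $n-r$. Together with an optimal solution of rank $r$, it forms a strictly complementary pair.

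*Sufficiency.* Take a strictly complementary pair. Partition all matrices into blocks, with index $1$ for the range of $X^*$ and index $2$ for the range of $Z^*$. One of the blocks may be empty. By (5.2), $X_{22}=O(1/t)$ and $S_{11}=O(1)$. Since $X$ is bounded and $S=O(t)$, we obtain

$$cI\preceq S_{11}\preceq c^{-1}I,\qquad X_{11}\succeq S_{11}^{-1}\succeq cI,\qquad ct^{-1}I\preceq X_{22}\preceq c^{-1}t^{-1}I. \tag{5.3}$$

We next show that $\xi=\|X_{12}\|$ is $O(1/t)$. For the central path, this estimate is due to Luo, Sturm and Zhang [5].

A linear map has a bounded right inverse on its range. Apply this first to the map $U\mapsto U_{22}$ on $\mathcal K$. It gives $U'\in\mathcal K$ with $U'_{22}=0$ and $U'=X-X^*+O(1/t)$. Apply it again to the map $U\mapsto U_{12}$ on $\{U\in\mathcal K:U_{22}=0\}$. This gives $T\in\mathcal K$ with

$$T_{22}=0,\qquad T_{12}=X_{12}+O(1/t),\qquad\|T\|=O(\xi+1/t).$$

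Since $S+P-tZ^*\in\mathcal L$ and $T\bullet Z^*=0$, we have $T\bullet(S+P)=0$. Hence $\operatorname{tr}(T_{12}^TS_{12})=O(\xi+1/t)$.

The identity $SX=I$ gives $S_{12}=-S_{11}X_{12}X_{22}^{-1}$. By (5.3), $\|S_{12}\|=O(t\xi)$ and

$$ct\xi^2\le-\operatorname{tr}(X_{12}^TS_{12})=-\operatorname{tr}(T_{12}^TS_{12})+O(\xi)=O(\xi+1/t).$$

Thus $t\xi$ is bounded.

Finally, fix $a=(a_1,a_2)\ne0$. If $a_1\ne0$, then $Xa$ is bounded and $a^TXa\ge c$ for large $t$. If $a_1=0$, then $Xa=O(1/t)$ and $a^TXa\ge c/t$. In both cases $\rho(X(t),a)$ is bounded on $[t_0,\infty)$. By Theorem 4.1, the trajectory lies in a polyhedral subcone of $\mathcal S^n_+$. □

In particular, under strict complementarity, $\mathcal B_1$ is bounded along every affine scaling trajectory for the constraints of (P) itself. On the central path, this consequence is the bound of Sturm and Zhang [11].

The next two examples show that this consequence can fail when $\gamma=\frac12$, and when strict complementarity is dropped. We use the fact that $\mathcal B_\gamma^Td$ is the unique $U\in H_\gamma(X)\mathcal L$ with $\mathcal AU=d$. We also use the identities

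$$\frac{d}{dt}X^{-1}\in C+\mathcal L\quad(\gamma=1),\qquad\frac{d}{dt}\,2X^{-1/2}\in C+\mathcal L\quad(\gamma=\tfrac12). \tag{5.4}$$

They follow from (1.2), because each derivative equals $-H_\gamma(X)^{-1}\dot X$.

**Example 2.** Let $n=3$, $\gamma=\frac12$ and $C=E_{33}$, with the constraints $X_{11}=1$, $X_{22}=X_{33}$ and $X_{13}=X_{23}=0$. The feasible matrices have the form

$$X=\begin{pmatrix}1&v\\v&x\end{pmatrix}\oplus(x).$$

The pair $X^*=E_{11}$, $Z^*=\frac12(E_{22}+E_{33})$ is strictly complementary. Start from any strictly feasible point with $v\ne0$. With $\delta=\sqrt{x-v^2}$ and $\tau=\sqrt{1+x+2\delta}$, we have

$$X^{1/2}=\frac1\tau\begin{pmatrix}1+\delta&v\\v&x+\delta\end{pmatrix}\oplus(\sqrt x).$$

The space $\mathcal K$ is spanned by $E_{12}+E_{21}$ and $E_{22}+E_{33}$. Hence (5.4) gives

$$\frac{v}{\tau\delta}=c_0\ne0,\qquad\frac{2(1+\delta)}{\tau\delta}+\frac2{\sqrt x}=t+\text{const}.$$

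The second left side is at most $2+4/\delta$, so $\delta=O(1/t)$. As $\tau$ is bounded, it follows that $x=O(\delta^2)$, $\tau\to1$ and $v\sim c_0\delta$. Put

$$U=H_{1/2}(X)\Big(E_{22}-E_{33}-\frac{v^2}{1+\delta}E_{11}\Big)\in H_{1/2}(X)\mathcal L.$$

Direct multiplication gives

$$U_{11}=U_{13}=U_{23}=0,\qquad U_{22},\,U_{33}=O(\delta^3),\qquad U_{12}\sim\tfrac12c_0\delta^2.$$

Therefore $\|\mathcal B_{1/2}(X(t))\|\ge\|U\|/\|\mathcal AU\|\ge ct$ for large $t$.

**Example 3.** Let $n=4$ and $\gamma=1$. Append a diagonal block $(v)$ to the matrices of Example 2, by imposing $X_{44}=X_{12}$ and $X_{14}=X_{24}=X_{34}=0$. With $\Delta=x-v^2$, (5.4) gives

$$\frac1v-\frac{2v}\Delta=\text{const},\qquad\frac1\Delta+\frac1x=t+\text{const}.$$

From any strictly feasible starting point, it follows that $\Delta=O(1/t)$, $\Delta\sim2v^2$ and $x\sim3v^2$.

Let $U=\mathcal B_1^Td$, where $d$ prescribes $U_{33}-U_{22}=1$ and the value zero for the other constraints. Write $p=U_{12}=U_{44}$, $q=U_{22}$ and $\Delta'=q-2vp$. The condition $X^{-1}UX^{-1}\perp\mathcal K$ reads

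$$\frac{2v\Delta'}{\Delta^2}=\frac p{v^2}+\frac{2p}\Delta,\qquad\frac{\Delta'}{\Delta^2}+\frac{q+1}{x^2}=0.$$

The first equation gives $\Delta'=(4+o(1))vp$, and hence $q=(6+o(1))vp$. The second then gives $vp\to-\frac1{15}$. Thus $\|\mathcal B_1(X(t))\|\ge c\sqrt t$ for large $t$. By Theorem 5.2, this problem has no strictly complementary solution.

## 6 Concluding Remarks

We have determined how far the Dikin–Stewart–Todd bound extends to the weights $X\otimes_sX^\gamma$ with $0<\gamma\le1$. If it is required for all matrices, the constraints must reduce the SDP to a linear program. If it is required for all constraints, the matrices must stay in a polyhedral subcone. Under Assumption 3, the affine scaling trajectory meets the second requirement exactly under strict complementarity. The square root scaling has the stronger convergence theory in [8], but Example 2 shows that its projections can be unbounded on a strictly complementary problem.

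Our results do not characterize boundedness for one given $\mathcal A$ on one given feasible set. Nor do they characterize it along trajectories with a nonlinear objective, beyond the general criterion of Theorem 4.2.
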